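\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=1in,bottom=1in,left=1.15in,right=1.15in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}

\title{\textbf{Short proofs of Pareto Z-eigenvalue localization theorems
for tensors, with a correction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

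\noindent{\bf Abstract:}
Shao, Zhang and Song recently proposed three localization sets for the Pareto
Z-eigenvalues of a real tensor. Their first localization theorem is false as
stated, in every order $m\ge2$ and dimension $n\ge2$. We prove a corrected
version of it, and we prove the other two at full strength. Each proof is a
substitution into one elementary chain of inequalities. We also give a
counterexample to their copositivity criterion, and check that the conclusions
of their two copositivity examples follow from a criterion of Qi.

\section{Introduction}

Throughout, $m,n\ge2$ are integers, $[n]=\{1,\dots,n\}$, and $\R^{[m,n]}$ is
the space of real arrays $\cC=(c_{i_1\cdots i_m})$ with indices in $[n]$. No
symmetry is assumed unless we say so. For $x\in\R^n$, write
\[
(\cC x^{m-1})_i=\sum_{i_2,\dots,i_m\in[n]}c_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},
\qquad \cC x^m=x^\top(\cC x^{m-1}).
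\]
Pareto Z-eigenvalues come from optimizing $\cC x^m$ over nonnegative unit
vectors, and go back to Song and Qi \cite{SQ}. We use the sign convention of
Shao, Zhang and Song \cite{SZS}.

\begin{definition}\label{def}
A real number $\lambda$ is a Pareto Z-eigenvalue of $\cC\in\R^{[m,n]}$ if some
$x\in\R^n$ satisfies
\[
x\ge0,\qquad \lambda x-\cC x^{m-1}\ge0,\qquad
x^\top(\lambda x-\cC x^{m-1})=0,\qquad x^\top x=1.
\]
The set of these numbers is denoted by $\sigma(\cC)$.
\end{definition}

A localization theorem confines $\sigma(\cC)$ to a set that can be read off
from the entries. For ordinary Z-eigenvalues, sets of Ger\v{s}gorin and Brauer
type were given by Wang, Zhou and Caccetta \cite{WZC} and refined by Zhao
\cite{Zhao}. The basic result for Pareto Z-eigenvalues is due to Yang et al.\
\cite{YWWH}; we quote it from \cite{SZS}. Here $R_i$ is the larger of the
$i$th row sums of the positive and negative parts of $\cC$.

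\begin{theorem}[\cite{YWWH}]\label{thm:omega}
For every $\cC\in\R^{[m,n]}$,
\[
\sigma(\cC)\subseteq\Omega(\cC)=\bigcup_{i\in[n]}\Omega_i(\cC),
\qquad \Omega_i(\cC)=\{\lambda\in\R:|\lambda|\le R_i\}.
\]
\end{theorem}

The main results of \cite{SZS}, its Theorems 2.1, 2.3 and 2.5, assert that
$\sigma(\cC)$ lies in three further sets $\cO(\cC)$, $\cF(\cC)$ and
$\cB(\cC)$. \emph{The first assertion is false, so it cannot be proved as
stated.} We give a counterexample and prove a corrected inclusion, in which
two partial row sums change places. We also recover the original assertion
under an additional hypothesis on the row sums. The inclusions in $\cF(\cC)$
(for $\cC\ne0$) and in $\cB(\cC)$ are true, and we prove them in full.

The arguments in \cite{SZS,Zhao} derive inequalities from several rows,
multiply them, and cancel a product of eigenvector coordinates. The case in
which this product vanishes needs its own argument, and \cite{SZS} also
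carries both signs through every estimate. We choose the sign once, scale the
largest coordinate to $1$, and substitute bounds for the other coordinates
into its row. Nothing has to be cancelled, and one lemma serves all three
sets.

The ingredients have precedents. Splitting a row according to whether an index
occurs is taken from \cite{WZC,Zhao}. In particular, inequality (2) of
\cite{Zhao} is the Z-eigenvalue form of the first step in our proof of
Theorem~\ref{thm:O}. We claim no priority for the resulting oval, which may
overlap with the Brauer-type results of \cite{YWWH}. Positive and negative
parts are used in \cite{YWWH,SZS}, and scaling by the largest coordinate is
standard (see \cite[Theorem 3]{Qi}). Applying a nonnegative matrix to its
vector of row sums is a classical way to bound its spectral radius; for tensor
versions see Deng, Yao and Bu \cite{DYB}.

Section 2 contains the localization theorems, numbered to match their
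counterparts in \cite{SZS}. Section 3 examines the application to
copositivity, and Section 4 concludes. No proof relies on a cited result.

We finish with notation. Put $[a]_+=\max\{a,0\}$ and $[a]_-=\max\{-a,0\}$, and
define $[\cC]_\pm$ entrywise. The \emph{sign} of $\lambda$ is $+$ if
$\lambda\ge0$ and $-$ otherwise. For $s\in\{+,-\}$ and $i,j\in[n]$, let
\[
P_{ij}^s=\sum_{\substack{i_2,\dots,i_m\in[n]\\ j\notin\{i_2,\dots,i_m\}}}
[c_{ii_2\cdots i_m}]_s,\qquad
Q_{ij}^s=\sum_{\substack{i_2,\dots,i_m\in[n]\\ j\in\{i_2,\dots,i_m\}}}
[c_{ii_2\cdots i_m}]_s,\qquad
R_i^s=P_{ij}^s+Q_{ij}^s.
\]
Thus $R_i^s$ is the $i$th row sum of $[\cC]_s$. Omitting the superscript means
taking the larger value:
\[
P_{ij}=\max\{P_{ij}^+,P_{ij}^-\},\qquad
Q_{ij}=\max\{Q_{ij}^+,Q_{ij}^-\},\qquad
R_i=\max\{R_i^+,R_i^-\}.
\]
In \cite{SZS}, $P_{ij}^\pm$ and $R_i^\pm$ are written $P_i^j(\cC)_\pm$ and
$R_i(\cC)_\pm$.

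\section{Pareto Z-eigenvalue localization sets}

All the localization results rest on the following lemma.

\begin{lemma}\label{lem}
Let $\cC\in\R^{[m,n]}$ and let $\lambda\in\sigma(\cC)$ have sign $s$. Put
$t=|\lambda|$ and $\cA=[\cC]_s$. There are $y\in[0,1]^n$ and $p\in[n]$ such
that $y_p=1$ and
\begin{equation}\label{chain}
ty_i\le(\cA y^{m-1})_i\le P_{ij}^s+Q_{ij}^s\,y_j\le R_i^s
\qquad\text{for all } i,j\in[n].
\end{equation}
\end{lemma}

\begin{proof}
Take $x$ as in Definition~\ref{def}, let $x_p\in(0,1]$ be its largest
coordinate, and set $y=x/x_p$. By complementarity, for each $i$ either $x_i=0$
or $tx_i=s(\cC x^{m-1})_i$. Since $\cA\ge0$ and $\cA\ge s\cC$ entrywise,
\[
tx_i\le(\cA x^{m-1})_i=x_p^{m-1}(\cA y^{m-1})_i\le x_p(\cA y^{m-1})_i.
\]
This is the first inequality. The other two hold because a monomial
$y_{i_2}\cdots y_{i_m}$ is at most $1$, and is at most $y_j\le1$ when $j$ is
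among its indices.
\end{proof}

Whenever $\lambda\in\sigma(\cC)$ below, the symbols $s,t,\cA,y,p$ are those of
the lemma. Taking $i=p$ gives $t\le R_p$, which is Theorem~\ref{thm:omega}.

Theorems 2.1 and 2.2 of \cite{SZS} assert that
$\sigma(\cC)\subseteq\cO(\cC)\subseteq\Omega(\cC)$, where
\begin{equation}\label{oldO}
\cO(\cC)=\bigcup_{i\in[n]}\bigcap_{j\ne i}
\bigl\{\lambda\in\R:(|\lambda|-Q_{ij})|\lambda|\le P_{ij}R_j\bigr\}.
\end{equation}
Neither inclusion holds in general.

\begin{proposition}\label{prop:false}
For all $m,n\ge2$ there is a symmetric nonnegative $\cC\in\R^{[m,n]}$ with
$1\in\sigma(\cC)$ and $\cO(\cC)=\{0\}$. There is also a symmetric
$\cC\in\R^{[2,2]}$ with $\cO(\cC)\not\subseteq\Omega(\cC)$.
\end{proposition}

\begin{proof}
Let $c_{1\cdots1}=1$ be the only nonzero entry. The first unit vector
satisfies $\cC e_1^{m-1}=e_1$, so $1\in\sigma(\cC)$. Let $i\ne j$. Then
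$Q_{ij}=0$. Also $P_{ij}R_j=0$, because at least one of the rows $i,j$ is
zero. Every inequality in \eqref{oldO} therefore reads $\lambda^2\le0$.

For the second claim take
$\cC=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. All the
numbers $P_{ij},Q_{ij},R_i$ equal $1$, so
$3/2\in\cO(\cC)\setminus\Omega(\cC)$.
\end{proof}

The first failure comes from the estimate preceding (2.2) in \cite{SZS}. With
$x_p\ge x_q$ the two largest coordinates, it bounds by $x_q$ the monomials
that \emph{omit} $q$, and this can fail for $x_p^{m-1}$. The bound is valid
for the monomials that \emph{contain} $q$, so $P$ and $Q$ should change
places. That exchange has no effect on the second counterexample. To remove it
too, we keep track of the sign of $\lambda$.

\begin{theorem}\label{thm:O}
For every $\cC\in\R^{[m,n]}$,
\[
\sigma(\cC)\subseteq\cO^*(\cC)=\bigcup_{i\in[n]}\bigcap_{j\ne i}
\bigl\{\lambda\in\R:(|\lambda|-P_{ij}^s)|\lambda|\le Q_{ij}^sR_j^s\bigr\},
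\]
where $s$ denotes the sign of $\lambda$. In particular, $\sigma(\cC)$ lies in
the set \eqref{oldO} with $P_{ij}$ and $Q_{ij}$ interchanged.
\end{theorem}

\begin{proof}
Let $\lambda\in\sigma(\cC)$. For every $j$, \eqref{chain} gives
$t-P_{pj}^s\le Q_{pj}^sy_j$ and $ty_j\le R_j^s$. Hence
\begin{equation}\label{oval}
(t-P_{pj}^s)\,t\le Q_{pj}^s\,ty_j\le Q_{pj}^sR_j^s.
\end{equation}
Dropping the superscripts only weakens the resulting inequality.
\end{proof}

Equality can occur in \eqref{oval}. For $a,b,c>0$ with $c\le a+b$, the matrix
$\left(\begin{smallmatrix}a&b\\c&0\end{smallmatrix}\right)$ has $P_{12}^+=a$,
$Q_{12}^+=b$ and $R_2^+=c$. The positive root $t$ of $(t-a)t=bc$ satisfies
$t\ge c$, and is an eigenvalue with positive eigenvector $(t,c)^\top$.

\begin{theorem}\label{thm:Ocomp}
For every $\cC\in\R^{[m,n]}$, we have $\cO^*(\cC)\subseteq\Omega(\cC)$.
\end{theorem}

\begin{proof}
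If $t=|\lambda|>\max_kR_k$, then $P_{ij}^st+Q_{ij}^sR_j^s\le R_i^st<t^2$ for
all $i,j,s$. Thus $\lambda\notin\cO^*(\cC)$.
\end{proof}

The original set remains valid for a restricted class of tensors.

\begin{corollary}
Let $\cC\in\R^{[m,n]}$ satisfy $Q_{ij}\ge P_{ij}$ whenever $R_i>R_j$. Then
$\sigma(\cC)\subseteq\cO(\cC)$.
\end{corollary}

\begin{proof}
Let $\lambda\in\sigma(\cC)$ and $j\ne p$. We have
$t\le R_p\le P_{pj}+Q_{pj}$. If $t\le R_j$, then
$(t-Q_{pj})t\le P_{pj}t\le P_{pj}R_j$. If $t>R_j$, then $Q_{pj}\ge P_{pj}$ by
hypothesis, and \eqref{oval} gives
$t^2\le P_{pj}t+Q_{pj}R_j\le Q_{pj}t+P_{pj}R_j$.
\end{proof}

The second localization set comes from using the bound $ty_j\le R_j^s$ for all
coordinates at once.

\begin{theorem}[{\cite[Theorem 2.3]{SZS}}]\label{thm:F}
For every nonzero $\cC\in\R^{[m,n]}$,
\[
\sigma(\cC)\subseteq\cF(\cC)=\bigcup_{c_{i_1\cdots i_m}\ne0}
\bigl\{\lambda\in\R:|\lambda|\le(R_{i_1}\cdots R_{i_m})^{1/m}\bigr\}.
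\]
\end{theorem}

\begin{proof}
Since $\cC\ne0$, we have $0\in\cF(\cC)$. For $0\ne\lambda\in\sigma(\cC)$,
\eqref{chain} gives
\begin{equation}\label{power}
t^m\le\bigl(\cA(ty)^{m-1}\bigr)_p
\le\sum_{i_2,\dots,i_m\in[n]}[c_{pi_2\cdots i_m}]_s\,R_{i_2}^s\cdots R_{i_m}^s.
\end{equation}
The coefficients $[c_{pi_2\cdots i_m}]_s$ are not all zero, and their sum is
at most $R_p$. So $t^m\le R_pR_{i_2}\cdots R_{i_m}$ for some nonzero entry
$c_{pi_2\cdots i_m}$.
\end{proof}

\begin{theorem}[{\cite[Theorem 2.4]{SZS}}]
For every nonzero $\cC\in\R^{[m,n]}$, we have $\cF(\cC)\subseteq\Omega(\cC)$.
\end{theorem}

\begin{proof}
Each geometric mean $(R_{i_1}\cdots R_{i_m})^{1/m}$ is at most $\max_kR_k$.
\end{proof}

The third set comes from the case $i=j$ of \eqref{chain}.

\begin{theorem}[{\cite[Theorem 2.5]{SZS}}]\label{thm:B}
For every $\cC\in\R^{[m,n]}$,
\[
\sigma(\cC)\subseteq\cB(\cC)=\bigcup_{i\ne j}
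\Bigl(\cB_{ij}^1\cup\bigl(\cB_{ij}^2\cap\Omega_i(\cC)\bigr)\Bigr),
\]
where
\begin{align*}
\cB_{ij}^1&=\{\lambda\in\R:|\lambda|\le Q_{ii},\ |\lambda|\le Q_{jj}\},\\
\cB_{ij}^2&=\{\lambda\in\R:(|\lambda|-Q_{ii})(|\lambda|-Q_{jj})\le P_{ii}P_{jj}\}.
\end{align*}
\end{theorem}

\begin{proof}
Let $\lambda\in\sigma(\cC)$, so that $\lambda\in\Omega_p(\cC)$. Choose
$q\ne p$ with $y_q$ largest. Every monomial of $(\cA y^{m-1})_p$ that omits
$p$ is at most $y_q$. Hence \eqref{chain}, first with $i=p$ and then with
$i=j=q$, gives
\begin{equation}\label{two}
t-Q_{pp}\le P_{pp}y_q,\qquad (t-Q_{qq})y_q\le P_{qq}.
\end{equation}
If $t>Q_{qq}$, then
\[
(t-Q_{pp})(t-Q_{qq})\le P_{pp}\,y_q(t-Q_{qq})\le P_{pp}P_{qq},
\]
so $\lambda\in\cB_{pq}^2$. If $t\le Q_{qq}$, then either
$\lambda\in\cB_{pq}^1$, or the product on the left is nonpositive and again
$\lambda\in\cB_{pq}^2$.
\end{proof}

\begin{remark}
The last display in the proof of \cite[Theorem 2.1]{SZS} differs from the
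statement of that theorem. It reads $(t-Q_{pp})t\le P_{pp}R_q$. This
inequality is true: multiply the first inequality of \eqref{two} by $t$ and
use $ty_q\le R_q$. It gives a second correction,
\[
\sigma(\cC)\subseteq\bigcup_{i\in[n]}\bigcup_{j\ne i}
\bigl\{\lambda\in\R:(|\lambda|-Q_{ii})|\lambda|\le P_{ii}R_j\bigr\}.
\]
Here the inner union cannot be replaced by an intersection. The $3\times3$
matrix whose only nonzero entries are $c_{12}=c_{21}=1$ has the Pareto
Z-eigenvalue $1$, while the set so obtained is $\{0\}$.
\end{remark}

\begin{example}
The tensor $\cC\in\R^{[3,3]}$ of \cite[Example 1]{SZS} has nonzero entries
\begin{gather*}
c_{111}=c_{131}=c_{133}=c_{232}=c_{311}=c_{323}=1,\\
c_{222}=2,\qquad c_{322}=3,\qquad c_{112}=c_{211}=-1.
\end{gather*}
Its row sums are $(R_i^+)=(3,3,5)$ and $(R_i^-)=(1,1,0)$. We find
\[
\Omega(\cC)=[-5,5],\qquad \cO^*(\cC)=[-1,4],\qquad
\cF(\cC)=\bigl[-\sqrt[3]{75},\sqrt[3]{75}\,\bigr].
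\]
So the bound $|\lambda|\le4$ reported in \cite{SZS} does hold for this tensor.
For $p=1,2,3$, the right side of \eqref{power} equals $49,33,51$ when $s=+$,
and $1,1,0$ when $s=-$. This gives the smaller interval
$\sigma(\cC)\subseteq[-1,\sqrt[3]{51}\,]$, with $\sqrt[3]{51}\approx3.708$.
\end{example}

\section{Applications}

A symmetric tensor $\cC$ is copositive if $\cC x^m\ge0$ for all $x\ge0$, and
strictly copositive if equality holds only at $x=0$. The applications in
\cite{SZS} depend on its Theorem 3.1. That theorem asserts that a tensor with
positive diagonal is copositive (strictly copositive) if, for every $i$,
\[
c_{i\cdots i}+(m-1)^{-(m-1)/2}\,(R_i^+-c_{i\cdots i})-R_i^-\ge0\quad(>0).
\]
This is false as well. For $m=2$ the left side is the $i$th row sum. The matrix
\[
\cC=\begin{pmatrix}1&-2&2\\-2&1&2\\2&2&1\end{pmatrix}
\]
has row sums $1,1,5$, yet $\cC x^2=-2$ at $x=(1,1,0)^\top$. Deleting the
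middle term leaves a valid criterion, due to Qi. We include a direct proof.

\begin{theorem}[{\cite[Theorem 10]{Qi}}]\label{thm:cop}
Let $\cC\in\R^{[m,n]}$ be symmetric, and put $d_i=c_{i\cdots i}-R_i^-$. If all
$d_i\ge0$, then $\cC$ is copositive. If all $d_i>0$, then $\cC$ is strictly
copositive.
\end{theorem}

\begin{proof}
For $x\ge0$ we have $x_{i_1}\cdots x_{i_m}\le(x_{i_1}^m+\dots+x_{i_m}^m)/m$.
By symmetry, $[\cC]_-x^m\le\sum_iR_i^-x_i^m$. Since
$[\cC]_+x^m\ge\sum_ic_{i\cdots i}x_i^m$, we get $\cC x^m\ge\sum_id_ix_i^m$.
\end{proof}

\begin{example}
Theorem~\ref{thm:cop} covers both copositivity examples of \cite{SZS}. The
first is the symmetric tensor of the form $4x_1^3-3x_1^2x_2+2x_2^3$, for which
$(d_1,d_2)=(2,1)$. The second is the $\mathbb Z_3$ scalar potential with all
couplings equal to $\pi$, namely
\[
\pi\bigl(x_1^4+x_2^4+x_3^4+(1+\rho^2)x_1^2x_2^2+x_1^2x_3^2+x_2^2x_3^2
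-\rho\,x_1x_2x_3^2\bigr),\qquad 0\le\rho\le1.
\]
Here $d_1=d_2=\pi(1-\rho/4)$ and $d_3=\pi(1-\rho/2)$. Both tensors are
therefore strictly copositive.
\end{example}

\section{Conclusion}

The chain \eqref{chain} proves the row-sum bound of \cite{YWWH} and the two
valid localization theorems of \cite{SZS} in a few lines each. The remaining
one, \cite[Theorem 2.1]{SZS}, is false as stated. The same chain proves it
once the two partial row sums are interchanged, and separating the signs
restores the comparison with $\Omega(\cC)$.

\end{document}
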